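# Minimax Regret for Dynamic Pricing and Learning with Finite Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm sells $C$ units in each of $N$ seasons of $T$ periods and learns demand from its own sales. Anand, Agrawal and Bodas proved a regret bound of order $N^{\frac{\beta+1}{2\beta+1}}(\log N)^{\frac{\beta}{2\beta+1}}+N\theta$ for this problem. They assume that mean demand is $\beta$-Hölder and lies in the reproducing kernel Hilbert space (RKHS) of the squared exponential kernel. The quantity $\theta$ is the distance from the demand law to a rounded Gaussian.

Under the same assumptions we obtain regret $O(\sqrt{N\log N}\,\log\log N+N\theta)$. We also replace $\theta$ by the distance $\varepsilon$ to *any* smooth demand model, which vanishes for standard Bernoulli and Poisson models. For Hölder demand laws with typical order size $\nu$, the minimax regret is, up to constant factors,
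$$N^{\frac{\beta+1}{2\beta+1}}\,T^{\frac1{2\beta+1}}\,\big(\nu\min\{C,T\}\big)^{\frac{\beta}{2\beta+1}}+N\min\{C,T\varepsilon\},$$
provided that $N$ exceeds a fixed power of $2CT$ and $C\ge\nu\min\{T,4\log N\}$.

## 1. Introduction

When stock is limited, a price determines both current revenue and the inventory left for later periods. The best price therefore depends on the whole demand distribution. The firm must learn this distribution over a continuum of prices, from sales that are censored by the available stock.

Anand, Agrawal and Bodas [1] fit a Gaussian process (GP) to mean demand and plan as if demand were a rounded Gaussian. Their Theorem 2 gives the bound quoted above. With the dependence on $C$ and $T$ from their proof, it reads
$$O\Big(C\,T^{3-\frac{\beta}{2\beta+1}}N^{\frac{\beta+1}{2\beta+1}}(\log NT)^{\frac{\beta}{2\beta+1}}+CT^3N\theta\Big).\tag{1}$$
For Bernoulli demand and $C\ge2$ we have $\theta>0$, so (1) is then linear in $N$.

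We instead learn the tail probabilities of demand. Our contributions are as follows.

- We propose Tail-Fin-UCB. Under Hölder smoothness alone, it removes the logarithm and the Gaussian approximation from (1), and lowers the power of $T$ in the first term to $1/(2\beta+1)$. (Theorem 1)
- For analytic demand laws and fixed $C,T$, we propose Tail-Fin-Elim, with regret $O(\sqrt{N\log N}\log\log N+N\varepsilon)$. This covers the assumptions of [1]. (Theorem 2 and Corollary 1)
- We prove that the Hölder bound is optimal jointly in $N,T,C,\nu,\varepsilon$ in the range above, and that Tail-Fin-Elim is optimal up to a factor $\log\log N$. (Theorem 3)

Section 2 reviews earlier work and collects tools. Section 3 presents the model, algorithms and guarantees. The theorems are proved in the appendix.

## 2. Related Work and Preliminaries

### 2.1 Related Work

Finite inventory pricing with known demand goes back to Gallego and van Ryzin [2]. For repeated seasons, den Boer and Zwart [3] obtain polylogarithmic regret in a parametric model. The nonparametric analyses in [4, 5] treat one long season, so repeating their policies gives guarantees linear in $N$. Singla and Wang [6] study repeated sales of a single item. Zhang, Wang and Luo [7] determine the regret exponent $2/3$ for monotone demand and adversarial inventory, against a benchmark that optimizes each period separately. Like us, they share tail estimates across inventory levels.

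Without inventory, the exponent $(\beta+1)/(2\beta+1)$ is attained up to logarithms in [8, 9]. For kernel bandits, the bounds of Ma and Scarlett [10] leave a gap of $\sqrt{\log N}$ for smooth Matérn and squared exponential kernels. Maran and Szepesvári [11] bound the cost of misspecification by $N\varepsilon$ up to logarithms, using a bonus that depends on $\varepsilon$. General smooth Markov decision processes are studied in [12, 13]. We know of no earlier bounds for repeated-season pricing that match up to constants in $N$, $T$ and $C$.

Several ingredients below are borrowed. Raising a polynomial to a power at Fekete points comes from [14], and determinant doubling from barycentric spanners [15]. Our notion of a resolved price resembles eluder dependence [16]. Accuracy levels, cell splitting and horizon-tuned confidence levels follow [17], [18] and [19], respectively. Optimism over transition laws follows [20], policy elimination follows [21], and the lower bound uses bumps as in [22]. The main new steps are a count of cells that loses no logarithm (Lemma 2) and a planner whose sensitivity to estimation error in each period does not grow with $T$ (Lemma 1).

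### 2.2 Preliminaries on Approximation and Concentration

Prices lie in $I=[p_l,p_h]$ with $p_l>0$. We choose the currency so that $p_h-p_l=1$. We consider two norms for real functions on $I$.

- **Hölder case** ($\beta>0$). Put $r=\lceil\beta\rceil-1$, $\gamma=\min\{\beta,1\}$ and
$$\|f\|=\max_{i\le r}\|f^{(i)}\|_\infty+\sup_{p\ne p'}\frac{|f^{(r)}(p)-f^{(r)}(p')|}{|p-p'|^{\beta-r}}.$$
- **Analytic case** ($0<\rho<p_l$). Here $f$ extends holomorphically to $\{z:\operatorname{dist}(z,I)<\rho\}$, and $\|f\|$ is the supremum of $|f|$ there. Put $r=\lceil\log N/\log(1+\rho)\rceil$ and $\gamma=1$.

Unless stated otherwise, *polynomial* means a real polynomial of degree at most $r$. Let $k$ be the least positive integer with $2^k\ge2(kr+1)$, and let $M=kr+1$. Then $k=O(\log(r+2))$.

Constants hidden in $\lesssim$ depend only on $p_l$, on $\beta$ or $\rho$, and on the bound $B$ in Assumption 1. We use five standard facts.

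**(P1)** $|f(p)-f(p')|\lesssim\|f\|\,|p-p'|^\gamma$.

**(P2)** In the Hölder case, the Taylor polynomial $g$ at $p$ satisfies $|f(p')-g(p')|\le\|f\|\,|p-p'|^\beta$. In the analytic case, some polynomial satisfies $\|f-g\|_\infty\le2\|f\|(1+\rho)^{-r}/\rho\lesssim\|f\|/N$ [23, Theorem 8.2]. In both cases $\|g\|_\infty\lesssim\|f\|$.

**(P3)** (Markov's inequality.) A polynomial bounded by $R$ on an interval of length $\ell$ has derivative bounded by $2r^2R/\ell$ there.

**(P4)** Every finite $S\subset I$ has a *norming subset* $S'$ of at most $M$ points, with $\max_S|g|\le2\max_{S'}|g|$ for all polynomials $g$ [14]. Indeed, if $|S|>M$, choose $M$ points maximizing the absolute Vandermonde determinant. Their Lagrange basis is bounded by one on $S$, and interpolating $g^k$ proves the claim.

**(P5)** (Freedman's inequality [24].) A martingale started at zero, with increments bounded by one and predictable variation at most $V$, exceeds $\sqrt{2Vz}+z$ in absolute value with probability at most $2e^{-z}$.

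## 3. Finite Inventory Setting

### 3.1 Problem Formulation

Each season starts with $C$ units. In period $t\le T$, with $s$ units left, the firm posts a price $p\in I$. An independent nonnegative integer demand $D(p)$ is drawn. The firm observes only the sales $q=\min\{s,D(p)\}$ and earns $pq$. Let $V^*(s,t)$ be the optimal expected remaining revenue under the true law. As in [1],
$$\mathrm{Regret}(N)=N\,V^*(C,1)-\mathbb E[\text{revenue over }N\text{ seasons}].$$

Write $\bar C=\min\{C,T\}$. For $1\le j\le C$, let $F_j(p)=\Pr(D(p)\ge j)$, assumed measurable in $p$. Sales reveal $\mathbf 1\{D(p)\ge j\}$ for every $j\le s$.

**Assumption 1.** There are functions $f_j$ with $\sum_j\|f_j\|\le B$ and $\sum_j\|F_j-f_j\|_\infty\le\varepsilon$.

**Assumption 2.** For some $\nu\in[1,C]$ and all $p$, we have $\sum_j j^2F_j(p)\le\nu^2\sum_jF_j(p)$.

Assumption 2 always holds with $\nu=C$, and it holds whenever $D(p)\le\nu$. Bernoulli and Poisson demands with a smooth mean satisfy both assumptions with $\varepsilon=0$, and with $B,\nu$ bounded independently of $C$. Neither algorithm below needs to know $B$ or $\varepsilon$.

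We call $N$ *large* if $N\ge(2CT)^a$, where $a$ is a sufficiently large constant depending only on $p_l$, $B$, and $\beta$ or $\rho$. Both algorithms use a price grid $\mathcal P$. It consists of the left endpoints of a partition of $[p_l,p_h)$ into equal half-open intervals, whose number is the least power of two that is at least $N^{1/\gamma}$.

### 3.2 Tail-Fin-UCB: Optimistic Pricing from Tail Estimates

**Parameters.** In the Hölder case, let $K$ be the least power of two that is at least $(NT^2/(\nu\bar C))^{1/(2\beta+1)}$, and let $H=K$. In the analytic case, let $K=1$ and $H=\log^6N$. Set
$$\kappa=\sqrt{\frac{H\nu}{N\bar C}},\qquad l_j=\Big\lceil\log_2\frac1{\kappa(1+j^2/\nu^2)}\Big\rceil,\qquad v=\frac1{TC^3}.$$
Divide $[p_l,p_h)$ into $K$ equal half-open *bins*.

**Pilot.** Divide the price range into $K_0$ equal *districts*, where $K_0$ is the least power of two that is at least $(v^{-1}\log N)^{1/\gamma}$. Post the left endpoint of each district in the first period of $\lceil4v^{-1}\log N\rceil$ seasons. Let $\bar F_j$ be the observed frequency of $D\ge j$. For $p$ in that district, let $u_j(p)$ be the least integer power of two that is at least $\min\{1,2\bar F_j+3v\}$. This is our variance proxy.

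**Tables.** For each unit $j$, each value $u$ of $u_j$, and each level $l\ge1$, we keep a table of *cells*. Initially the bins are the open cells. The $m$-th cell opened within a bin *closes* once it has received
$$\Big\lceil32\cdot4^l\,u^{-1}\big(1+|l-l_j|+\log m\big)\Big\rceil\tag{2}$$
observations. Unless it contains only one grid price, its two halves are then opened, left half first, with no data.

For a closed cell $J$, let $\bar Y_J$ be the mean of its observations. Let $\langle g\rangle_J$ be the mean of $g$ over the prices at which they were made.

For $p$ in bin $i$ and $J$ in bin $i'$, put $\omega(p,J)=(1+|i-i'|)^{r+3}$. With $J$ ranging over the currently closed cells of a table, define
$$\|g\|_p=\max\Big\{\frac{\|g\|_\infty}N,\ \max_J\frac{|\langle g\rangle_J|}{\omega(p,J)}\Big\},\qquad
\Phi_p(g)=\max\Big\{\frac{\|g\|_\infty}N,\ \max_J\frac{|\langle g\rangle_J-\bar Y_J|}{\omega(p,J)}\Big\}.$$
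The table *resolves* $p$ if $|g(p)|\le2\|g\|_p$ for every polynomial $g$. A table without closed cells resolves nothing. A closed cell with one grid price resolves that price. Hence every unresolved grid price lies in an open cell.

**Estimates.** Let $l+1$ be the first level whose table for $(j,u_j(p))$ does not resolve $p$. A new observation of $\mathbf 1\{D(p)\ge j\}$ goes to the open cell containing $p$ in that table, and nowhere else.

If $l=0$, set $\widehat F_j(p)=0$. Otherwise set $\widehat F_j(p)=\hat g(p)$, where the polynomial $\hat g$ minimizes $\Phi_p$ for the table at level $l$. In both cases the width is $w_j(p)=4\cdot2^{-l}u_j(p)$.

**Planning.** For a tail vector $G$, meaning $1\ge G_1\ge\dots\ge G_C\ge0$, define
$$\mathcal T_GV(s,p)=\mathbb E_G\big[p\min\{D,s\}+V((s-D)_+)\big]=V(s)+\sum_{j\le s}G_j\big(p-V(s-j+1)+V(s-j)\big).$$
Set $\widehat V_{T+1}=0$ and
$$\widehat V_t(s)=\max_{0\le s'\le s,\ p\in\mathcal P,\ G}\Big\{\mathcal T_G\widehat V_{t+1}(s',p)-p_h\sum_{j\le s'}\big(|G_j-\widehat F_j(p)|-w_j(p)\big)_+\Big\}.\tag{3}$$
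The variable $s'$ is used only in planning; no stock is discarded.

> **Algorithm 1: Tail-Fin-UCB**
> 1. Run the pilot.
> 2. At the start of each remaining season, solve (3) with the current estimates.
> 3. In state $(s,t)$, post the maximizing price. For each $j\le s$, record $\mathbf 1\{q\ge j\}$ and update the tables immediately.

**Theorem 1 (Regret of Tail-Fin-UCB).** *Let Assumptions 1 and 2 hold and let $N$ be large. In the Hölder case,*
$$\mathrm{Regret}(N)\lesssim N^{\frac{\beta+1}{2\beta+1}}T^{\frac1{2\beta+1}}(\nu\bar C)^{\frac\beta{2\beta+1}}+N\min\{C,T\varepsilon\}.\tag{4}$$
*In the analytic case,*
$$\mathrm{Regret}(N)\lesssim\sqrt{\nu\bar CN}\,\log^3N+N\min\{C,T\varepsilon\}.$$

The proof is in Appendix A.2.

### 3.3 Tail-Fin-Elim: Policy Elimination for Analytic Demand

For fixed $C,T$, we can reduce the logarithmic factor in the analytic case by choosing where to explore.

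To *fit on $S$*, take empirical tail frequencies at a norming subset $S'$. For each $j$, choose a polynomial minimizing the largest deviation from these frequencies. Evaluate it on $S$, clip to $[0,1]$, and take running minima in $j$.

Put $A=(120C^2T)^2$ and $\eta_*=\sqrt{(M\log\log N)/N}$.

> **Algorithm 2: Tail-Fin-Elim** (stopped after $N$ seasons)
> 1. Post each price of a norming subset of $\mathcal P$ in the first period of $\lceil A\log N\rceil$ seasons, and fit on $\mathcal P$. Let $\Pi$ be the set of deterministic Markov policies with prices in $\mathcal P$. Give each policy this initial transition model.
> 2. For $\eta=1,\frac12,\frac14,\dots$, while $\eta\ge\eta_*$, put $b=\log(M\log N)+2\log(\eta/\eta_*)$ and run the following phase.
>    - Let $\hat d^\pi(x)$ be the probability that $\pi$ visits $x=(s,t)$ under its model. For each $x$ with $s\ge1$ and each power of two $\lambda\in[2\eta,1]$, let $S_{x,\lambda}=\{\pi(x):\pi\in\Pi,\ \lambda\le\hat d^\pi(x)<2\lambda\}$.
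>    - For each price in a norming subset of $S_{x,\lambda}$, run one corresponding policy for $\lceil A\lambda b/\eta^2\rceil$ seasons. Fit the tails $j\le s$ on $S_{x,\lambda}$ from the visits to $x$, using frequency zero if there are none.
>    - Rebuild the model of each $\pi\in\Pi$. At $x$, use the fit for its $\lambda$, or the initial fit if $\hat d^\pi(x)<2\eta$.
>    - Delete the policies whose model value is more than $p_hC\eta$ below the largest one.
> 3. Run any surviving policy in the remaining seasons.

**Theorem 2 (Regret of Tail-Fin-Elim).** *Let Assumption 1 hold in the analytic case. For fixed $C,T$ and large $N$,*
$$\mathrm{Regret}(N)=O\big(\sqrt{N\log N}\,\log\log N+N\varepsilon\big).$$

The proof is in Appendix A.3.

### 3.4 Comparison with GP-Fin-Model-Based

Let $h(p)=\mathbb ED(p)$. Theorem 2 of [1] assumes that $h$ is $\beta$-Hölder and belongs to the squared exponential RKHS. It also assumes that the GP predictive variances $\sigma_n^2(p)$ are bounded away from zero. Its parameter $\theta$ bounds, for each season $n$, state and price, the $\ell_1$ distance between two laws of sales. One is the true law. The other is $\mathcal N(h(p),\sigma_n^2(p))$, rounded and clipped to $\{0,\dots,s\}$.

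**Corollary 1.** *Fix $C,T$. Under these assumptions, Tail-Fin-Elim has regret $O(\sqrt{N\log N}\log\log N+N\theta)$. Without the RKHS assumption, Tail-Fin-UCB has regret $O(N^{\frac{\beta+1}{2\beta+1}}+N\theta)$.*

*Proof.* Let $f_j(p)$ be the standard normal distribution function evaluated at $(h(p)-j+\frac12)/\sigma_1(p)$. Taking $s=C$ gives $|F_j-f_j|\le\theta/2$. So we may take $\varepsilon=C\theta/2$ and $\nu=C$.

The variance $\sigma_1^2$ is an entire function, positive on $I$ and known to the firm. Thus $1/\sigma_1$ is bounded and holomorphic on a known neighborhood of $I$. If $h$ is $\beta$-Hölder, so is each $f_j$. If $h$ lies in the RKHS, it extends to an entire function [25], and each $f_j$ has finite analytic norm. Apply Theorems 1 and 2. ∎

### 3.5 Lower Bounds

Let $\mathfrak R^*$ be the infimum, over all pricing algorithms, of the worst regret under Assumptions 1 and 2.

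**Theorem 3 (Minimax regret).** *Let $B>0$, let $\varepsilon\in[0,1]$, and let $N$ be large.*

*(a) Suppose $C\ge\nu\min\{T,4\log N\}$. In the Hölder case, $\mathfrak R^*$ is at least a constant times the right side of (4). In the analytic case, $\mathfrak R^*\gtrsim\sqrt{\nu\bar CN\log N}+N\min\{C,T\varepsilon\}$.*

*(b) For arbitrary fixed $C,T$, we have $\mathfrak R^*=\Omega(N^{\frac{\beta+1}{2\beta+1}}+N\varepsilon)$ in the Hölder case and $\mathfrak R^*=\Omega(\sqrt{N\log N}+N\varepsilon)$ in the analytic case.*

The proof is in Appendix B.

**Remark 3.1 (Scope).** These lower bounds concern the classes of Section 3.1. We do not claim them for the smaller family of exactly rounded Gaussian laws.

## 4. Conclusion and Future Work

We have determined the minimax regret for Hölder demand laws up to constants, and for analytic laws with fixed $C,T$ up to a factor $\log\log N$. It remains open to remove that factor, to handle $N<(2CT)^a$, and to find the sharp dependence on $C,T$ when $C<\nu\min\{T,4\log N\}$. Our algorithms were designed for their guarantees and have not been tested numerically.

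## Appendix A. Upper Bounds

### A.1 Notations

Put $\varepsilon_j=\|F_j-f_j\|_\infty$. Let $\delta=K^{-\beta}+1/N$ in the Hölder case and $\delta=1/N$ in the analytic case. Put $\zeta_j=\|f_j\|\delta+\varepsilon_j$. For the current estimates, define
$$e_j^-(p)=\big(|\widehat F_j(p)-F_j(p)|-w_j(p)\big)_+,\qquad e_j^+(p)=|\widehat F_j(p)-F_j(p)|+w_j(p).$$
Let $\pi^\circ$ be an optimal deterministic Markov policy with prices in $\mathcal P$, and let $V^\circ$ be its expected revenue per season.

If $N$ is large, then $CT\le N^{1/a}$ and $N\ge2^a$. Also $H\le N^{1-c}$ for a constant $c>0$. We can therefore choose $a$ so that:

- $\kappa(1+C^2)\le1$ and $C^2H\log N\le\sqrt{HN}$;
- $CT$ and $CK_0v^{-1}\log N$ are at most $\sqrt N$;
- $K_0\log^7N\le K\le N$ in the Hölder case;
- each $f_j$ varies by at most $v$ on each district, by (P1).

### A.2 Proof of Theorem 1

Apply (P5) to the pilot with $z=2\log N$. With probability at least $1-1/N$, we have $|\bar F_j-F_j|\le F_j/2+v$ at every district's left endpoint, for every $j$. Since $F_j$ varies by at most $v+2\varepsilon_j$ on a district, this gives
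$$F_j(p)\le u_j(p)+2\varepsilon_j,\qquad u_j(p)\lesssim F_j(p)+v+\varepsilon_j\qquad(p\in\mathcal P).\tag{5}$$
The pilot and its failure event together cost $\lesssim\sqrt N$. We condition on a pilot satisfying (5).

Lemma 1 below gives $V^*(C,1)-V^\circ\lesssim T(\varepsilon+C/N)$. It also bounds the regret against $V^\circ$ in a season by
$$p_h\,\mathbb E_{\pi^\circ}\sum_t\sum_{j\le s_t}e_j^-(p_t)+p_h\,\mathbb E\sum_t\sum_{j\le s_t}e_j^+(p_t)+p_hC\Pr(\text{a cell closes}).\tag{6}$$
The first term uses the estimates at the start of the season and an independent run of $\pi^\circ$. The second uses the algorithm's own run and the estimates just before period $t$.

Let $\chi_j(p)=2^{-l_j}u_j(p)+\zeta_j$. Lemma 3 shows that
$$\mathbb E\sup_{\text{times}}e_j^-(p)\lesssim\chi_j(p),\qquad \mathbb E\sum e_j^+(p_t)\lesssim H2^{l_j}+\mathbb E\sum\chi_j(p_t),\tag{7}$$
where the sums run over all periods after the pilot with $s_t\ge j$.

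The average of $j^2$ with weights $F_j(p)$ can only decrease when restricted to $j\le s$. Hence Assumption 2 and (5) give
$$\sum_{j\le s}\chi_j(p)\lesssim\kappa\sum_{j\le s}F_j(p)+\kappa C^3v+\delta+\varepsilon.$$
The sum on the right is the expected sales in the period. Under any policy, expected sales per season are at most $\min\{C,T(B+\varepsilon)\}\lesssim\bar C+T\varepsilon$. Thus the $\chi_j$ terms contribute $\lesssim\kappa\bar C+T(\delta+\varepsilon)$ per season, both for $\pi^\circ$ and for the algorithm. Moreover,
$$\sum_j2^{l_j}\le\frac2\kappa\sum_{j\ge1}\frac1{1+j^2/\nu^2}\lesssim\frac\nu\kappa.$$

By Lemma 2, $\lesssim H$ cells close for each unit and level. By (2), only $\lesssim\log N$ levels contain a closed cell. The last term of (6) therefore sums to $\lesssim C^2H\log N\le\sqrt{HN}$. Altogether,
$$\mathrm{Regret}(N)\lesssim\frac{H\nu}\kappa+\kappa N\bar C+NT(\delta+\varepsilon)=2\sqrt{H\nu\bar CN}+NT(\delta+\varepsilon).$$
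Substituting $H$ and $\delta$, and using $\mathrm{Regret}(N)\le p_hCN$, proves the theorem. ∎

**Lemma 1 (Planning).** *We have $V^*(C,1)-V^\circ\lesssim T(\varepsilon+C/N)$. The regret against $V^\circ$ in each season after the pilot is at most (6).*

*Proof.* Call $V$ *regular* if $V(0)=0$ and its increments lie in $[0,p_h]$. Suppose $V$ is regular. As inventory rises from $s-1$ to $s$, the quantity $p\min\{D,s\}+V((s-D)_+)$ increases by $p$ if $D\ge s$, and by an increment of $V$ otherwise. So $\mathcal T_GV(\cdot,p)$ is regular. The second formula for $\mathcal T_G$ also gives
$$|\mathcal T_GV(s,p)-\mathcal T_{G'}V(s,p)|\le p_h\sum_{j\le s}|G_j-G_j'|.\tag{8}$$

By backward induction, $V^*(\cdot,t)$ is regular. By (8) and (P1), rounding a price to $\mathcal P$ changes its Bellman value by $\lesssim\varepsilon+C/N$. Summing over $T$ periods proves the first claim.

Each $\widehat V_t$ is also regular, again by backward induction. It vanishes at zero and is nondecreasing by (3). If the maximizer at $s$ has $s'<s$, then $\widehat V_t(s-1)=\widehat V_t(s)$. Otherwise, replacing $s'=s$ by $s-1$ lowers the first term of (3) by at most $p_h$ and does not increase the penalty.

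Choosing $s'=s$ and $G=F(p)$ in (3) gives, for every $p\in\mathcal P$,
$$\widehat V_t(s)\ge\mathcal T_{F(p)}\widehat V_{t+1}(s,p)-p_h\sum_{j\le s}e_j^-(p).$$
Telescoping along a run of $\pi^\circ$ bounds $V^\circ-\widehat V_1(C)$ by the first term of (6).

Now take the maximizer $(s',p,G)$ in (3). We have $|G_j-F_j|\le(|G_j-\widehat F_j|-w_j)_++e_j^+$. By (8) and monotonicity in $s'$,
$$\widehat V_t(s)\le\mathcal T_{F(p)}\widehat V_{t+1}(s,p)+p_h\sum_{j\le s}e_j^+(p).$$
Telescope this inequality through the first period in which a cell closes, or through period $T$ if none does. The estimates change only when a cell closes, so they equal the start-of-season estimates just before each of these periods. The terminal value is zero if no cell closes and at most $p_hC$ otherwise. Later revenue is nonnegative. This gives the other two terms of (6). ∎

For the next two lemmas, fix $j$. Call $(u,i)$ *active* if bin $i$ contains a grid price with $u_j(p)=u$, and let $n_j$ be the number of active pairs. In the Hölder case, bins refine districts, so $n_j=K$. In the analytic case, $n_j\lesssim\log N$.

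Let $W_{u,l,i}=\sum_m(1+\log m)$, where $m$ indexes the cells ever opened in bin $i$ of table $(j,u,l)$.

**Lemma 2 (Number of cells).** *On every sample path and for every $l$, summing over active pairs,*
$$n_j\sum_{(u,i)}W_{u,l,i}^2\lesssim H^2,\qquad\text{and hence}\qquad\sum_{(u,i)}W_{u,l,i}\lesssim H.$$

*Proof.* Fix a table. The last observation of a closed cell $J$ was made at a price $p_J\in J$ that was then unresolved. So there is a *witness* polynomial $g_J$ with $|g_J(p_J)|>2$ and $\|g_J\|_{p_J}=1$ at that time. In particular, $\|g_J\|_\infty\le N$. By the intermediate value theorem,
$$\text{each cell }J'\text{ closed before }J\text{ contains a point where }|g_J|\le\omega(p_J,J').\tag{9}$$

*Step 1: counting within a bin.* Consider the closed cells strictly inside one bin, and suppose that their witnesses are bounded by $R\ge2$ on the bin. Put $d_0=\log_2(4(r+1)^2R)$. We claim that their number is at most
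$$(2rd_0+1)\,kM\log_2R.\tag{10}$$

If such a cell $J$ has length $2^{-d}/K$, its parent contains $p_J$ and, by (9), a point where $|g_J|\le1$. By (P3), $1<4r^2R\,2^{-d}$. Thus $1\le d\le d_0$, and each point belongs to at most $d_0$ of these cells.

Call an earlier cell $J'$ among them an *exception* for $J$ if $|g_J(p_{J'})|>1$. By (9), an exception contains a solution of $|g_J|=1$. There are at most $2r$ solutions, so $J$ has at most $2rd_0$ exceptions. Color the cells greedily in closing order with at most $2rd_0+1$ colors, so that no cell shares a color with one of its exceptions. Within a color class, $|g_J(p_{J'})|\le1$ for all earlier $J'$.

Fix a color class. View evaluations as linear functionals on the $M$-dimensional space of polynomials of degree at most $kr$. Choose $M$ points in the closure of the bin that maximize the absolute Vandermonde determinant, with value $\Delta$. Start a list with their evaluations multiplied by $R^{-k}$, and append the evaluations at the $p_J$ in closing order. The largest absolute determinant of $M$ listed functionals starts at $R^{-kM}\Delta$ and never exceeds $\Delta$.

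When $p_J$ is appended, expand its evaluation in a previously listed basis of largest determinant. Each basis functional has absolute value at most one on $g_J^k$, while $|g_J(p_J)|^k>2^k\ge2M$. Some coefficient therefore exceeds two in absolute value. Exchanging that basis element for the new evaluation more than doubles the determinant. Hence the class has at most $kM\log_2R$ members, which proves (10).

Each closing opens at most two cells. So the number of cells opened in the bin is at most three plus twice (10).

*Step 2: the analytic case.* Take $R=N$. Then $r,d_0\lesssim\log N$ and $k\lesssim\log\log N$. Thus $W_{u,l,i}\lesssim\log^4N(\log\log N)^3\lesssim\log^5N$, and the lemma follows.

*Step 3: the Hölder case.* Here Step 1 gives $W_{u,l,i}\lesssim\log^3R$. We show that $R$ can be taken small for most bins. A bin that never closes has $W_{u,l,i}=1$.

For a bin $i$ that closes, let $L_i$ be the least integer $L\ge1$ with the following property: just after $i$ closes, its district contains $2r+1$ closed bins within index distance $L$ of $i$. Put $L_i=\infty$ if there is no such $L$. All bins of a district use the same table.

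If $L_i<\infty$, take every second one of these bins from left to right. For each cell $J$ that later closes inside bin $i$, (9) supplies $r+1$ points where $|g_J|\le(1+L_i)^{r+3}$. These points are at least $1/K$ apart and lie within $(1+L_i)/K$ of every point of bin $i$. Lagrange interpolation shows that we may take
$$R=\min\{N,\ (r+1)(1+L_i)^{2r+3}\}.$$

Cut the districts into blocks of at most $L$ consecutive bins, using at most $K/L+K_0$ blocks. In each block, only the first $2r$ bins to close can have $L_i>L$. Therefore $\#\{i:L_i>L\}\le2r(K/L+K_0)$. Summing over dyadic ranges of $L_i$, and using $R=N$ when $L_i>K$, gives
$$\sum_{(u,i)}W_{u,l,i}^2\lesssim K+\sum_{L=1,2,4,\dots,K}\Big(\frac KL+K_0\Big)\log^6(2L)+K_0\log^6N\lesssim K.$$
Since $n_j=H=K$, the lemma follows. ∎

**Lemma 3 (Estimation error).** *Given (5), the bounds (7) hold.*

*Proof.* *Noise in one cell.* Fix a table $(j,u,l)$, a bin and an index $m$. Put $\eta=2^{-l}u$ and $b=1+|l-l_j|+\log m$, and let $n$ be the quota (2). If the $m$-th cell $J$ of this bin is opened and closes, put $\xi=\bar Y_J-\langle F_j\rangle_J$. Otherwise put $\xi=0$.

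Whether an observation enters this cell is determined before demand is drawn. By (5), the martingale of its centered observations has predictable variation at most $n(u+2\varepsilon_j)$. So (P5) gives, with probability at least $1-2e^{-z}$,
$$|\xi|\le\sqrt{2(u+2\varepsilon_j)z/n}+z/n\le\sqrt{2uz/n}+\varepsilon_j+2z/n.$$
Taking $z=4by$ with $y\ge1$ yields $\Pr(|\xi|>\varepsilon_j+y\eta)\le2e^{-4by}$. Integrating this tail, the excess $X=(|\xi|-\varepsilon_j-\eta)_+$ satisfies
$$\|X\|_{L^2}\le\eta e^{-2b}\le\eta\,m^{-2}e^{-2|l-l_j|}.$$

Write $X_{i',m}$ for the excess of cell $m$ in bin $i'$. Define
$$Z_{u,l,i}=\sum_{i',m}\frac{X_{i',m}}{(1+|i-i'|)^2},\qquad Z_{u,0,i}=0.$$
Minkowski's inequality gives
$$\|Z_{u,l,i}\|_{L^2}\lesssim u\,2^{-l}e^{-2|l-l_j|}.\tag{11}$$

*Error at one price.* Suppose that $p$ lies in bin $i$, that $u=u_j(p)$, and that $\widehat F_j(p)$ is computed at level $l\ge1$. Let $g$ approximate $f_j$ as in (P2). On each cell $J$ we have $|g-f_j|\lesssim\|f_j\|\,\delta\,\omega(p,J)$. Hence
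$$\Phi_p(g)\le2^{-l}u+Z_{u,l,i}+O(\zeta_j).$$
Also $\|\hat g-g\|_p\le\Phi_p(\hat g)+\Phi_p(g)\le2\Phi_p(g)$. Since the table resolves $p$,
$$|\widehat F_j(p)-F_j(p)|\le4\cdot2^{-l}u+4Z_{u,l,i}+O(\zeta_j).\tag{12}$$
By (5), this also holds for $l=0$. Thus $e_j^-(p)\lesssim\sum_lZ_{u,l,i}+\zeta_j$ at all times. Summing (11) over $l$ proves the first bound in (7).

*Cumulative error.* By (12), an observation that enters level $l$ at the active pair $(u,i)$ has
$$e_j^+\lesssim2^{-l}u+Z_{u,l-1,i}+\zeta_j.$$
By (2), the number of such observations is $\lesssim4^lu^{-1}(1+|l-l_j|)W_{u,l,i}$.

The terms $\zeta_j$, and the terms $2^{-l}u$ with $l>l_j$, are covered by $\chi_j$. By Lemma 2, the terms $2^{-l}u$ with $l\le l_j$ sum to at most a constant times
$$H\sum_{l\le l_j}2^l(1+l_j-l)\lesssim H2^{l_j}.$$
Finally, Cauchy–Schwarz, the pathwise bound of Lemma 2 and (11) give
$$\mathbb E\sum_{(u,i)}W_{u,l,i}\frac{Z_{u,l-1,i}}u\lesssim\frac H{\sqrt{n_j}}\Big(\sum_{(u,i)}\frac{\mathbb EZ_{u,l-1,i}^2}{u^2}\Big)^{1/2}\lesssim H2^{-l}e^{-2|l-l_j|}.$$
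Multiplying by $4^l(1+|l-l_j|)$ and summing over $l$ gives $\lesssim H2^{l_j}$, because $e^2>2$. This proves the second bound in (7). ∎

### A.3 Proof of Theorem 2

In this proof, constants may also depend on $C,T$. By (P2), each $F_j$ is uniformly within some $\varepsilon'\lesssim\varepsilon+1/N$ of a polynomial.

Suppose that the frequencies on a norming subset $S'$ have error at most $\xi$. The fitted polynomial is then within $2(\varepsilon'+\xi)$ of the approximating polynomial on $S'$. By (P4), it is within $5(\varepsilon'+\xi)$ of $F_j$ on $S$. Clipping and running minima do not increase the largest error. So the fitted law of sales has total variation error at most
$$5C(\varepsilon'+\xi).\tag{13}$$
By Hoeffding's inequality, the initial fit has $\xi\le A^{-1/2}$ except with probability $2CM/N^2$. This failure event and the initial seasons cost $O(M\log N)$. Assume that the initial fit succeeds.

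Call the phase with parameter $\eta$ *sound* if the following hold at its start:

1. For each $\pi\in\Pi$, the modeled and true laws of the inventory path are within $\eta$ in total variation.
2. $\pi^\circ\in\Pi$.
3. Each $\pi\in\Pi$ has true value at least $V^\circ-4p_hC\eta$.

The first phase is sound. In a sound phase, a policy with $\lambda\le\hat d^\pi(x)<2\lambda$ and $\lambda\ge2\eta$ has true visit probability $d^\pi(x)\in[\lambda/2,3\lambda]$. By the Chernoff bound, its runs visit $x$ at least $A\lambda^2b/(4\eta^2)$ times, except with probability $e^{-b}$.

Conditional on which seasons visit $x$, the demands observed there are independent with the correct law. Hoeffding's inequality therefore gives $\xi\le2\eta/(\lambda\sqrt A)$ for every fit in the phase, except with total probability
$$O\big(M\log N\cdot e^{-b}\big)=O\big((\eta_*/\eta)^2\big).$$

Couple the modeled and true paths until they first differ. The distance between their laws is at most the sum over $x$ of $d^\pi(x)$ times the one-step error at $x$. States that use the initial fit have $d^\pi(x)\le3\eta$. By (13), the new models thus have error at most
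$$CT\Big(5C\varepsilon'+\frac{30C\eta}{\sqrt A}\Big)=5C^2T\varepsilon'+\frac\eta4.$$
If $\eta\ge20C^2T\varepsilon'$, this is at most $\eta/2$. Model values then have error at most $p_hC\eta/2$, and after deletion conditions 1–3 hold with $\eta/2$.

A phase lasts $O(Mb/\eta^2)$ seasons, since the values of $\lambda$ sum to at most two. The regret against $V^\circ$ before soundness is lost is therefore
$$O\Big(\sum_\eta\frac{Mb}\eta+N\eta_*\Big)=O\Big(\frac{M\log\log N}{\eta_*}+N\eta_*\Big)=O(N\eta_*),$$
where the term $N\eta_*$ covers the seasons after the last phase.

Suppose that soundness is first lost at the end of the phase with parameter $\eta$. The set $\Pi$ only shrinks, so condition 3 for that phase bounds all later regret by $O(N\eta)$. If $\eta<20C^2T\varepsilon'$, this is $O(N\varepsilon')$. Otherwise the event has probability $O((\eta_*/\eta)^2)$, and the expected costs sum to $O(N\eta_*)$.

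Lemma 1 adds $O(1+N\varepsilon)$ for the grid. Since $M\lesssim\log N\log\log N$, we have $N\eta_*\lesssim\sqrt{N\log N}\log\log N$. ∎

## Appendix B. Proof of Theorem 3

We prove each of the two terms separately. This suffices because their maximum is at least half their sum.

**The misspecification term.** Run any algorithm with demand identically zero. Only countably many prices are posted with positive probability, so some $p^*\in I$ is almost surely never posted. Now let demand be Bernoulli$(\varepsilon)$ at $p^*$ and zero elsewhere. Both assumptions hold with $f_j=0$, and the algorithm still earns nothing.

Always posting $p^*$ earns at least $p_l\,\mathbb E\min\{C,X\}$ per season, where $X\sim\mathrm{Bin}(T,\varepsilon)$. This is $\gtrsim\min\{C,T\varepsilon\}$. For $T\varepsilon\le1$, use $\Pr(X\ge1)\ge1-e^{-T\varepsilon}$. For $T\varepsilon>1$, the Paley–Zygmund inequality gives $\Pr(X\ge T\varepsilon/2)\ge1/8$.

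**Smooth instances.** Let $c_1,c_2>0$ be small constants with $c_1\le p_l/(4e^2)$. For part (a), put $d=\lfloor\nu\rfloor$ and $\mu=c_1\bar C/(dT)$. For part (b), put $d=1$ and $\mu=c_1/T$. Let $Q=d^2\mu T$. In this appendix, take
$$K=\big\lceil(NT^2/Q)^{\frac1{2\beta+1}}\big\rceil\ \text{(Hölder)},\qquad K=\Big\lfloor\frac{\log N}{8\pi\rho}\Big\rfloor\ \text{(analytic)},\qquad\alpha=c_2\sqrt{\frac K{\mu NT}}.$$
For large $N$, we have $K\ge4$ and $\alpha\le1$.

Let $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$. Put $\psi_0=0$ and $\psi_i(p)=\operatorname{sinc}^2(K(p-p_l)-i)$ for $1\le i\le K$. Then $\sum_i\psi_i\le1$, and $\max_I\psi_i=1$ for $i\ge1$. In instance $i$, demand equals $d$ with probability
$$\varphi_i(p)=\frac\mu p\big(1+\alpha\psi_i(p)\big)\le\frac{2\mu}{p_l}\le\frac12,$$
and equals zero otherwise. Assumption 2 holds because $d\le\nu$.

In the Hölder case, $\|\psi_i\|\lesssim K^\beta$. In the analytic case, $\|\psi_i\|\le e^{2\pi\rho K}\le N^{1/4}$. Since $d\mu\le c_1$ and $d\mu\alpha=c_2\sqrt{KQ/(NT^2)}$, both cases give $d\|\varphi_i\|\lesssim c_1+c_2$. So Assumption 1 holds with $f_j=F_j$ when $c_1,c_2$ are small.

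**Information bound.** Let the algorithm post a price and see uncensored demand in every period, even after a stockout. This can only help it. Let $\mathbb P_i$ be the law of its history in instance $i$. The chain rule and the Bernoulli bound $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$ give
$$\frac1K\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{2\mu\alpha^2}{p_lK}\,\mathbb E_0\sum_{n,t}\sum_i\psi_i(p_t^n)^2\le\frac{2c_2^2}{p_l}.$$

For part (a), let $U_i$ be the average of $\psi_i(p_t^n)$ over all $NT$ periods. For part (b), average over the $N$ final periods only. In both cases $U_i\in[0,1]$ and $\sum_iU_i\le1$. For small $c_2$, Pinsker's and Jensen's inequalities yield
$$\frac1K\sum_{i=1}^K\mathbb E_iU_i\le\frac1K+\frac{c_2}{\sqrt{p_l}}\le\frac12.\tag{14}$$

**Part (a).** Ignoring the inventory limit can only increase revenue. So in instance $i$ the algorithm earns at most $NTd\mu(1+\alpha\mathbb E_iU_i)$. Always posting a maximizer of $\psi_i$ earns $NTd\mu(1+\alpha)$, less the revenue lost to stockouts.

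Let $m=\lfloor C/d\rfloor\ge C/(2d)$. The hypothesis on $C$ gives $m\ge T$ or $m\ge2\log N$. In the first case no sale is lost. In the second, $T\varphi_i\le m/e^2$, so a season has at least $m$ orders with probability at most $(eT\varphi_i/m)^m\le N^{-2}$. The total lost revenue is then at most $p_hdT/N\le p_h$.

By (14), the average regret over the $K$ instances is at least
$$\tfrac12NTd\mu\alpha-p_h=\tfrac12c_2\sqrt{KQN}-p_h.$$
Since $Q$ is of order $\nu\bar C$, substituting $K$ proves (a).

**Part (b).** By telescoping, regret is the expected sum of the nonnegative Bellman residuals $V^*(s_t,t)-\mathcal T_{F(p_t)}[V^*(\cdot,t+1)](s_t,p_t)$. Here $T\varphi_i\le1/4$, so stock remains in period $T$ with probability at least $3/4$. When it does, the residual in that period is $\mu\alpha(1-\psi_i(p_T))$. Thus regret in instance $i$ is at least $N\mu\alpha(\frac34-\mathbb E_iU_i)$. By (14), its average is at least
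$$\frac{N\mu\alpha}4=\frac{c_2\sqrt{c_1KN}}{4T}.$$
Substituting $K$ proves (b). ∎
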